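# On the Stationary Points of Kernel Density Estimates with the Student Kernel: A Rational–Irrational Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard convergence proof for the mean shift (MS) algorithm, and the usual description of its clusters, assume that the estimated probability density function (pdf) has isolated stationary points. This was recently proved for the Gaussian kernel with arbitrary bandwidth matrices. We settle the question for the Student kernel with $\nu$ degrees of freedom, where the answer depends on the arithmetic of $\nu$. First, for every rational $\nu$, including the Cauchy case, and every sufficiently large dimension, we construct an estimate from finitely many points whose global maximizers form a closed curve. Its bandwidth matrices can be arbitrarily close to the identity. Next, we prove that for irrational $\nu$ there are finitely many stationary points, for all dimensions, data, weights and bandwidth matrices. Finally, we show that finiteness holds for every $\nu$ when the bandwidth matrices are proportional.

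*Keywords:* Mean Shift Algorithm, Isolated Stationary Points, Student Kernel, Multivariate $t$ Mixture, Variable Bandwidth, Ax's Theorem.

## 1. Introduction

The MS algorithm [1, 2] moves a point uphill on a kernel density estimate, and MS clustering groups together the points that reach the same limit. To follow the local shape of the data, one often gives each observation its own bandwidth matrix [3]. The estimate is then a finite mixture of elliptical densities. With the Student kernel it is a multivariate $t$ mixture, the standard robust alternative to a Gaussian mixture [4].

It is natural to expect finitely many bell-shaped components to produce finitely many modes. Li, Hu and Wu [5] and Aliyari Ghassabeh [6] deduced the convergence of the MS algorithm from finiteness of the set of stationary points. The latter pointed out that finiteness had not been proved, and asked for a general condition that guarantees it for the kernels in common use. The Gaussian case was settled in 2026 [7, 8, 9].

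In this paper we show that the expectation is false for the Student kernel, and we determine exactly when it fails:

> *All finite mixtures of multivariate $t$ densities with $\nu$ degrees of freedom have finitely many modes if and only if $\nu$ is irrational.*

Section 2 fixes the notation, and Section 3 discusses earlier results. Section 4 gives the counterexample and the finiteness theorems, one of which also covers the Laplace, exponential power and half-integer Matérn kernels. Section 5 concludes. The lemmas are proved in the Appendix.

## 2. Mean shift algorithm with variable bandwidth

Let $x_1,\dots,x_n\in\mathbb R^D$, and let $H_1,\dots,H_n$ be positive definite bandwidth matrices. The estimated pdf with profile $k$ is

$$\hat f(x)=\sum_{i=1}^n w_i\,k(u_i(x)),\qquad u_i(x)=(x-x_i)^TH_i^{-1}(x-x_i),\tag{1}$$

where $w_i=c_{k,D}|H_i|^{-1/2}/n$ and $c_{k,D}$ normalizes the kernel. Our counterexample has exactly these weights. Our finiteness theorems allow arbitrary $w_i>0$. We consider two families of profiles.

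1. **Student profiles.** For $\nu>0$,
$$k(u)=(1+u/\nu)^{-\alpha},\qquad \alpha=(\nu+D)/2.$$
The case $\nu=1$ is the Cauchy kernel.

2. **Exponential profiles.** Here $k(u)=A(u)\exp(-u^\beta)$ with $\beta>0$. On $(0,\infty)$ we require that $A$ be positive, analytic and algebraic, and that $k'<0$. Up to scale, this family contains the Gaussian, Laplace, exponential power and half-integer Matérn kernels.

The MS algorithm iterates the map

$$x\longmapsto\Big(\sum_i w_ik'(u_i(x))H_i^{-1}\Big)^{-1}\sum_i w_ik'(u_i(x))H_i^{-1}x_i,\tag{2}$$

whose fixed points are the stationary points of $\hat f$. In particular, a stationary point $x$ is determined by the numbers $u_1(x),\dots,u_n(x)$. For exponential profiles we apply this only away from the data points, which does not affect finiteness.

## 3. Scope of the previous results

For the Gaussian kernel, [6] proves that the stationary points are isolated when the bandwidth exceeds the radius of the data. Améndola, Engström and Haase [10] bounded the number of nondegenerate stationary points, which leaves open the possibility of a curve of degenerate ones. Wang [7] excluded such curves for a common covariance matrix by introducing Ax's transcendence theorem [11] into the problem. Améndola and Rodriguez [8] and Okuno [9] extended this to arbitrary covariance matrices.

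The results of [8] also cover certain polynomial–exponential and generalized Gaussian mixtures, so the exponential part of our Theorem 2 overlaps with them. That paper exhibits a circle of modes for a combination of Gaussians with a negative weight. All our weights are positive.

For $t$ mixtures, Alexandrovich, Holzmann and Ray [12] bounded the number of modes when there are two components. We know of no earlier finiteness theorem or counterexample for general multivariate $t$ mixtures.

Yamasaki and Tanaka [13] proved convergence of the MS algorithm for analytic kernels, among others, through the Łojasiewicz inequality. That argument does not decide whether the possible limits are finite in number.

Our proof of Theorem 2 follows Wang in using Ax's theorem, and Lemma 3 is extracted from Ax's own proof. The new step is to apply a field embedding that moves the exponent $\alpha$. The proof of Theorem 3 studies the denominator of (2) on a complex curve. To our recollection this idea is due to Enciso and Peralta-Salas [14], for equilibria of point charges of one sign, and we do not claim it as new.

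## 4. Theoretical results for the stationary points

### 4.1. A closed curve of modes for rational $\nu$

**Theorem 1.** *Let $\nu>0$ be rational and let $0<\eta<1$. For every sufficiently large $D$ there are $n=O_\nu(D)$ points in $\mathbb R^D$ and bandwidth matrices satisfying*
$$(1-\eta)I\preceq H_i\preceq(1+\eta)I$$
*such that the set of global maximizers of the Student estimate (1) is a real-analytic simple closed curve.*

Kernels placed at the vertices of a regular polygon can produce a nearly level circular ridge. We make it exactly level by bending it slightly into additional dimensions. Along the bent ridge, each kernel will be a trigonometric polynomial of degree less than $n$, so the sum of its $n$ rotations is constant. The main work is to make the whole gradient vanish while keeping the bandwidth matrices positive definite.

Let $a$ be twice the denominator of $\nu$, so that $a\alpha$ is an integer for every $D$. Put

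$$g=31a^2,\qquad b=a\alpha,\qquad N=a+b,\qquad \rho=1/b,$$

and let $n$ be a multiple of $g$ in $[4N,5N]$. We also fix a small $\delta\in(0,1/2)$. Constants in $O(\cdot)$ depend only on $a$, and $o(\cdot)$ refers to $D\to\infty$ with $\delta$ fixed. Define

$$r(t)=|1-\rho e^{it}|^2,\qquad p=r^N,\qquad \xi(t)=|1-\rho^ne^{int}|^{2a},\qquad Q=\xi^2r^{-a}.$$

All four are real, even trigonometric polynomials; for $Q$ this holds because $1-\zeta$ divides $1-\zeta^n$. Write $p_l,\xi_l,Q_l$ for the Fourier coefficients, and let $c$ be the mean of $r^b$. Let $I_l$ denote the modified Bessel function, and set $\kappa=I_1(2)/I_0(2)$.

**Lemma 1.**

*(a) We have $p_l=0$ for $|l|>N$, and $\rho^N\le|p_l|\le p_0$ for $|l|\le N$. For fixed $l$, $p_l\to(-1)^lI_l(2)$. Also $c\to I_0(2)$.*

*(b) We have $\xi_j=0$ unless $j\in n\mathbb Z$ and $|j|\le an$, and $Q_l=0$ for $|l|\ge2an$. Moreover,*
$$\xi_0=1+O(\rho^n),\quad \xi_j=O(\rho^{|j|}),\quad Q_l=O((2\rho)^{|l|}),\quad Q_1=a\rho+O(\rho^3).$$

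*(c) For every $m\in n\mathbb Z$,*
$$\sum_lp_lQ_{m+l}=c\sum_j\xi_j\xi_{j+m},\qquad \sum_l l\,p_lQ_{m+l}=0.$$

The coordinates of our space will be indexed by

$$J=\{j\in\mathbb Z:\ |j|\le3an,\ \text{and either } g\mid j\ \text{ or }\ \operatorname{dist}(j,n\mathbb Z)\le g\}.$$

This set must be sparse, because $\alpha$ is tied to $D$. For large $D$,

$$|J|\le 30a^2\alpha/g+O(1)\le\alpha\le D.\tag{3}$$

List the nonnegative elements of $J$ as $0=s_0<s_1<\dots<s_d$. Consecutive elements differ by at most $g$, and $s_i=i$ for $i\le g$. Set $\varepsilon_0=1$ and $\varepsilon_{\pm s_i}=\delta^{i-1}$ for $i\ge1$. Then

$$\varepsilon_j\ge\delta^{\alpha}\ \text{ for all }j\in J,\qquad \varepsilon_j\ge\delta^{l-1}\ \text{ if }|j|\le l,\ l\ge1.\tag{4}$$

Consider the real Euclidean space

$$E=\{z\in\mathbb C^J:\ z_{-j}=\bar z_j\},\qquad \|z\|^2=\sum_j\varepsilon_j|z_j|^2.$$

Let $z'$ denote the part of $z$ with $|j|\ge2$.

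**Lemma 2.** *There is a real symmetric matrix $M$ indexed by $J$, with $M_{-j,-k}=M_{jk}$, such that*

$$\sum_{k-j=l}M_{jk}=Q_l\qquad(l\in\mathbb Z),\tag{5}$$

$$\sum_kM_{jk}\,p_{k-j-m}=c\,\xi_j\xi_{j+m}\qquad(j\in J,\ m\in n\mathbb Z).\tag{6}$$

*Its quadratic form $q(z)=\sum_{j,k}M_{jk}\bar z_jz_k$ on $E$ satisfies*

$$q(z)=\mu z_0^2+\rho\big(2az_0\operatorname{Re}z_1+a\kappa|z_1|^2+\|z'\|^2+e(z)\big),\tag{7}$$

*where $\mu=1+o(1)$ and $|e(z)|\le(O(\sqrt\delta)+o(1))\|z\|^2$.*

**Proof of Theorem 1.** Let $P$ be the affine hyperplane $\sum_j\xi_jz_j=1$ in $E$. Let $\theta$ run over the $n$ multiples of $2\pi/n$ modulo $2\pi$. The rotations $(R_\theta z)_j=e^{ij\theta}z_j$ preserve $P$. Define a function on $P$ and a simple closed analytic curve in $P$ by

$$F(z)=\frac1n\sum_\theta q(R_\theta z)^{-\alpha},\qquad \gamma(t)_j=\frac{e^{ijt}}{\xi(t)}.$$

*Step 1: $F$ has the form (1).* Use $y=(z_j)_{j\ne0}$ as coordinates on $P$, with $\|y\|^2=2|y_1|^2+\|y'\|^2$. By Lemma 1(b) and (4),

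$$|z_0-1|=O(\rho^n\delta^{-\alpha/2})(1+\|y\|)=o(\rho)(1+\|y\|).$$

Since $a\rho=1/\alpha$, equation (7) becomes

$$q=\mu\Big(1+\frac{G(y)+\tilde e(y)}{\alpha}\Big),\qquad G(y)=2\operatorname{Re}y_1+\kappa|y_1|^2+\frac{\|y'\|^2}{a}.\tag{8}$$

Here $\tilde e$ is a quadratic polynomial with $|\tilde e(y)|\le\tau(1+\|y\|^2)$, where $\tau=O(\sqrt\delta)+o(1)$. We can make $\tau$ as small as we wish by first choosing $\delta$ and then taking $D$ large.

It follows that $q$ has a positive definite quadratic part and a positive minimum $q_*$ on $P$. Hence

$$q(R_\theta y)=q_*\big(1+(y-y_\theta)^TH_\theta^{-1}(y-y_\theta)/\nu\big)$$

for suitable points $y_\theta$ and positive definite matrices $H_\theta$. These matrices are rotations of one another, so their determinants agree. Thus $F$ is a constant multiple of a sum of the form (1), with exponent $\alpha$.

Up to a common factor, their inverses are within $1\pm O(\tau)$ of the rotation-invariant form $\kappa|y_1|^2+\|y'\|^2/a$. In suitable linear coordinates we therefore have $(1-\eta)I\preceq H_\theta\preceq(1+\eta)I$.

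*Step 2: every point of $\gamma$ is stationary.* By (5), $q(\gamma(t))=Q/\xi^2=r^{-a}$, so $q(\gamma(t))^{-\alpha-1}=p(t)$. Also $R_\theta\gamma(t)=\gamma(t+\theta)$. For $v$ tangent to $P$, averaging over $\theta$ and using (6) gives

$$\begin{aligned}
dF(\gamma(t))[v]&=-\frac{2\alpha}{\xi(t)}\sum_{j,k}\bar v_jM_{jk}e^{ikt}\,\frac1n\sum_\theta e^{i(k-j)\theta}p(t+\theta)\\
&=-\frac{2\alpha}{\xi(t)}\sum_j\bar v_j\sum_{m\in n\mathbb Z}e^{i(j+m)t}\sum_kM_{jk}\,p_{k-j-m}\\
&=-2\alpha c\sum_j\xi_j\bar v_j=0.
\end{aligned}$$

In particular, $F$ is constant on $\gamma$.

*Step 3: $\gamma$ is the set of global maximizers.* The average of $e^{-G}$ over all rotation angles is

$$F_\infty(y)=I_0(2|y_1|)\exp\big(-\kappa|y_1|^2-\|y'\|^2/a\big).$$

By (8), $\mu^\alpha F-F_\infty$ tends to zero in $C^2$ on balls of fixed radius as $\tau\to0$ and $D\to\infty$. The estimates do not depend on the dimension. Indeed, $\tilde e$ and its first two derivatives are $O(\tau)$ on such balls, and the Riemann sum of $e^{-G}$ over $\theta$ involves only $y_1$. The convergence of the values is uniform on all of $P$, because $G+\tilde e$ grows quadratically and $(1+s/\alpha)^{-\alpha}\le(1+s)^{-1}$ for $s\ge0$ and $\alpha\ge1$.

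Recall the product formula $I_0(2s)=\prod_h(1+4s^2/j_{0,h}^2)$, where $j_{0,h}$ are the positive zeros of the Bessel function of order zero. It shows that $\log I_0(2s)-\kappa s^2$ has negative second derivative as a function of $s^2$. Its first derivative vanishes at $s=1$, by the definition of $\kappa$.

Consequently there are $r_0,c_0>0$, depending only on $a$, with the following two properties. On each convex slice

$$B_t=\{y:\ y_1\in e^{it}\mathbb R,\ \ 2|y_1-e^{it}|^2+\|y'\|^2\le r_0^2\},$$

the restriction of $F_\infty$ has Hessian at most $-c_0I$. Outside $\bigcup_tB_t$ we have $F_\infty\le\max F_\infty-c_0$.

For small $\delta$ and large $D$, it follows that $F$ is strictly concave on every $B_t$, and that all its global maximizers lie in $\bigcup_tB_t$. Moreover $\gamma(t)\in B_t$, because $\xi\to1$ uniformly and the coordinates of $\gamma(t)$ with $|j|\ge2$ have norm $O(\sqrt\delta)$. By Step 2, $\gamma(t)$ is the unique maximizer of $F$ on $B_t$, and the value there does not depend on $t$. This proves the claim.

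Finally, $\dim P\le D$ by (3). Append $D-\dim P$ coordinates, with zero entries in the data points and an identity block in each bandwidth matrix. The result is a Student estimate in $\mathbb R^D$ with $\nu$ degrees of freedom. Each of its terms decreases strictly with the norm of the new coordinates, so the set of global maximizers is unchanged. □

### 4.2. Isolated stationary points for irrational $\nu$

**Theorem 2.** *Let $k$ be a Student profile with irrational $\nu$, or an exponential profile. Then (1) has finitely many stationary points, for every dimension, data set, choice of bandwidth matrices and choice of positive weights.*

Let $\mathcal M$ be the field of meromorphic functions on a real interval. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$. This is the $\mathcal M$-vector space generated by symbols $d\varphi$, subject only to $\mathbb C$-linearity and the Leibniz rule. We write $[\varphi]$ for the class of a real-analytic function modulo additive constants. We use two published results.

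**Ax's theorem [11].** *If $m\ge1$ and $[\ell_1],\dots,[\ell_m]$ are linearly independent over $\mathbb Q$, then $\mathbb C(\ell_1,\dots,\ell_m,e^{\ell_1},\dots,e^{\ell_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.*

**The Ax–Rosenlicht lemma [11, 15].** *Let $\omega_1,\dots,\omega_m\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $\chi_h\in\mathcal M\setminus\{0\}$ and $\psi\in\mathcal M$. If $\sum_h\omega_h\,d\chi_h/\chi_h+d\psi=0$ in $\Omega$, then $\psi$ and all $\chi_h$ are constant.*

**Lemma 3.** *Let $\varphi_j>0$ and $\psi_i$ be finitely many real-analytic functions. Let $c_{ij}$ be real numbers such that each $\sum_jc_{ij}\log\varphi_j+\psi_i$ is constant, and put*
$$\eta_i=\sum_jc_{ij}\frac{d\varphi_j}{\varphi_j}+d\psi_i.$$
*Suppose that $\sum_i\lambda_i\eta_i=0$ in $\Omega$ for analytic functions $\lambda_i$. Then, for every $t_0$ in the interval:*

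*(a) the function $\sum_i\lambda_i(t_0)\psi_i$ is constant;*

*(b) $\sum_{i,j}\lambda_i(t_0)c_{ij}\,\Phi[\log\varphi_j]=0$ for every $\mathbb Q$-linear map $\Phi$ from the rational span of the $[\log\varphi_j]$ to a complex vector space.*

**Proof of Theorem 2.** Away from the data points, the stationary set is real analytic. It is also definable in the real exponential field, so it has finitely many connected components [16]. If it is infinite, the curve selection lemma gives a nonconstant analytic arc $x(t)$ of stationary points that avoids the data.

Regard $u_i$ and $T_i=w_ik(u_i)>0$ as functions of $t$. By (2), it suffices to show that every $u_i$ is constant.

The sum $\sum_iT_i$ is constant along the arc. Since $u_i$ is a polynomial in $x$, we have $du_i=\nabla u_i\cdot dx$ in $\Omega$. The vanishing of the full gradient of $\hat f$ therefore gives

$$\sum_i\big(dT_i-w_ik'(u_i)\,du_i\big)=0\quad\text{in }\Omega.\tag{9}$$

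*Student profiles.* Put $q_i=1+u_i/\nu$ and $L_i=[\log q_i]$, so that $[\log T_i]=-\alpha L_i$. Equation (9) reads

$$\sum_iT_i\Big(\frac{dT_i}{T_i}+\alpha\frac{dq_i}{q_i}\Big)=0.\tag{10}$$

Suppose that some $L_i\ne0$. After relabeling, let $L_1,\dots,L_s$ be a basis of the span of the $L_i$ over the field $\mathbb Q(\alpha)$.

Since $\alpha$ is irrational, there is a field embedding $\sigma:\mathbb Q(\alpha)\to\mathbb C$ with $\sigma(\alpha)\neq\alpha$. We send $\alpha$ to a different conjugate if it is algebraic, and to $\alpha+1$ otherwise. Define a $\mathbb Q$-linear map into $\mathbb C^s$ by

$$\Phi\Big(\sum_{h\le s}\beta_hL_h\Big)=(\sigma(\beta_1),\dots,\sigma(\beta_s)),\qquad\beta_h\in\mathbb Q(\alpha).$$

Lemma 3(b), applied to (10), gives $(\alpha-\sigma(\alpha))\sum_iT_i(t)\Phi(L_i)=0$ for every $t$. Since $\Phi[\log T_i]=-\sigma(\alpha)\Phi(L_i)$, we obtain

$$\sum_iT_i(t)\,\Phi[\log T_i]=0\qquad\text{for every }t.\tag{11}$$

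Let $[\ell_1],\dots,[\ell_m]$ be a basis of the free abelian group generated by the $[\log T_i]$, and put $Y_h=e^{\ell_h}$. Then $T_i=C_iY^{e_i}$, where $C_i>0$ and the exponent vectors $e_i$ generate $\mathbb Z^m$.

There is a real-linear map $\Pi:\mathbb R^m\to\mathbb C^s=\mathbb R^{2s}$ with $\Pi e_i=\Phi[\log T_i]$. Its rank is at least $s$, because its image contains $\sigma(\alpha)$ times each standard basis vector of $\mathbb C^s$. Equation (11) says that $Y(t)$ satisfies the real Laurent polynomial system

$$\sum_iC_iY^{e_i}\,\Pi e_i=0.$$

At a point of the arc, the Jacobian of this system with respect to $\log Y$ is $\Pi\sum_iT_ie_ie_i^T$. The matrix $\sum_iT_ie_ie_i^T$ is positive definite, so the Jacobian has rank at least $s$. The Zariski closure of the analytic arc $Y(t)$ is irreducible, and hence has dimension at most $m-s$. Thus $\mathbb C(Y)$ has transcendence degree at most $m-s$.

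Each $\ell_h$ is an affine combination of $\log q_1,\dots,\log q_s$. So $\mathbb C(\ell,e^{\ell})$ has transcendence degree at most $m$, contradicting Ax's theorem. All the $u_i$ are therefore constant.

*Exponential profiles.* Put $A_i=A(u_i)$ and $B_i=u_i^\beta$. Because $A$ is algebraic, $dA_i=A'(u_i)\,du_i$ in $\Omega$. Equation (9) becomes

$$\sum_iT_i\Big(\frac{dT_i}{T_i}-\frac{dA_i}{A_i}+dB_i\Big)-\sum_iT_iB_i\Big(\frac{dB_i}{B_i}-\beta\frac{du_i}{u_i}\Big)=0.$$

By Lemma 3(a), $\sum_iT_i(t_0)B_i(t)$ is independent of $t$ for each $t_0$. Hence

$$\sum_i\big(T_i(t)-T_i(t_0)\big)\big(B_i(t)-B_i(t_0)\big)=0.$$

As functions of $u_i$, the quantity $T_i$ is strictly decreasing and $B_i$ is strictly increasing. Every term is therefore nonpositive, and it vanishes only if $u_i(t)=u_i(t_0)$. □

### 4.3. Isolated stationary points for proportional bandwidth matrices

The next result shows that $\eta$ cannot be zero in Theorem 1. It includes the setting of [6], where all observations share one bandwidth matrix.

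**Theorem 3.** *Suppose that $H_i=h_i^2H$ for one positive definite matrix $H$ and numbers $h_i>0$. Then the Student estimate (1) has finitely many stationary points, for every $\nu>0$, dimension, data set and choice of positive weights.*

**Proof.** By Theorem 2 we may assume that $\alpha$ is rational. After a linear change of coordinates and a change of weights,

$$\hat f=\sum_jw_jq_j^{-\alpha},\qquad q_j=(x-x_j)\cdot(x-x_j)+\nu h_j^2.$$

We extend the dot product bilinearly to $\mathbb C^D$.

The stationary set is semialgebraic. If it is infinite, it contains a nonconstant analytic arc with algebraic coordinates. These coordinates and the functions $W_j=w_jq_j^{-\alpha-1}$ extend meromorphically to a compact connected Riemann surface $X$. On $X$ we have $|W_j|=w_j|q_j|^{-\alpha-1}$ and

$$\sum_jW_j\,(x-x_j)=0.\tag{12}$$

We show that $S=\sum_jW_j$ has no poles on $X$ and vanishes at every pole of $x$.

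First take a point where $x$ has the finite value $v+i\omega$, with $v$ and $\omega$ real. Let $\mathcal I$ be the set of $j$ for which $q_j$ vanishes there. If $\mathcal I$ is empty, $S$ is regular. Otherwise $\omega\ne0$, and taking imaginary parts gives $\omega\cdot(v-x_j)=0$ for $j\in\mathcal I$. Thus $\lambda=\omega\cdot(x-x_j)$ is the same function for all $j\in\mathcal I$, and its value at the point is $i\|\omega\|^2\ne0$. By (12),

$$\sum_{j\in \mathcal I}W_j=-\sum_{j\notin \mathcal I}W_j\,\frac{\omega\cdot(x-x_j)}{\lambda}.\tag{13}$$

The right side is regular, so $S$ is regular too.

Next take a pole of $x$. In a local parameter $\zeta$, write $x=\zeta^{-m}(\bar\omega+O(\zeta))$ with $m\ge1$ and $0\ne\omega\in\mathbb C^D$. Now let $\mathcal I$ be the set of $j$ for which $q_j$ remains bounded. For $j\notin\mathcal I$ we have $W_j\to0$, which suffices if $\mathcal I$ is empty.

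For $j,l\in\mathcal I$, boundedness of $q_j-q_l$ forces $\bar\omega\cdot(x_j-x_l)=0$. The data are real, so also $\omega\cdot(x_j-x_l)=0$. Again $\lambda=\omega\cdot(x-x_j)$ is independent of $j\in\mathcal I$, and it has a pole of order exactly $m$. The fractions in (13) are therefore bounded, and $S\to0$.

Hence $S$ is holomorphic on $X$, and so it is constant. Since $x$ is nonconstant it has a pole, and thus $S\equiv0$. This contradicts $S>0$ on the real arc. □

## 5. Conclusion

For the Student kernel with arbitrary bandwidth matrices, the stationary points are isolated for all data in all dimensions exactly when $\nu$ is irrational. For every rational $\nu$, finitely many observations can produce a closed curve of global modes, each of them a fixed point of the MS algorithm. The finiteness theorem for Gaussian mixtures therefore does not extend to $t$ mixtures, even with equal weights and nearly equal scale matrices.

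Theorems 2 and 3 give conditions of the kind requested in [6]. They restrict only the kernel or the shape of the bandwidth matrices, so the bandwidth may tend to zero with the sample size.

Our counterexamples require a large dimension. We have not determined the smallest dimension in which they exist for a given rational $\nu$, and in particular the planar case remains open.

## Appendix

**Proof of Lemma 1.** (a) Expanding $p$ gives

$$p_l=(-1)^l\sum_{j\ge0}\binom Nj\binom N{j+|l|}\rho^{2j+|l|}.$$

This gives the support and the lower bound, and $|p_l|\le p_0$ because $p>0$. Both $p$ and $r^b$ converge uniformly to $e^{-2\cos t}$, whose Fourier coefficients are $(-1)^lI_l(2)$.

(b) The statements about $\xi$ follow from the binomial theorem. We have $Q(t)=|U(\rho e^{it})|^2$, where

$$U(\zeta)=(1-\zeta^n)^{2a}(1-\zeta)^{-a}=1+a\zeta+\cdots$$

is a polynomial of degree $2an-a$. It is $O(1)$ on $|\zeta|\le1/2$, so its coefficients satisfy $U_j=O(2^j)$. The bounds follow from $Q_l=\sum_jU_jU_{j+|l|}\rho^{2j+|l|}$.

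(c) With primes denoting derivatives in $t$,

$$pQ=\xi^2r^b,\qquad pQ'=(\xi^2)'r^b-\frac ab\,\xi^2(r^b)'.$$

The frequencies of $\xi^2$ lie in $n\mathbb Z$, and $r^b$ has degree $b<n$. Taking the $m$th Fourier coefficients, and using $p_{-l}=p_l$, gives

$$\sum_lp_lQ_{m+l}=c(\xi^2)_m,\qquad\sum_l(m+l)p_lQ_{m+l}=mc(\xi^2)_m.$$

Both identities follow, since $(\xi^2)_m=\sum_j\xi_j\xi_{j+m}$. □

**Proof of Lemma 2.** Call an integer $l\ge1$ *resonant* if $|l-m|\le N$ for some positive multiple $m$ of $n$. Since $n\ge4N$, this $m$ is unique, and no $l\le N$ is resonant.

For $j<k$ in $J$ with $k-j$ nonresonant, let $E^{jk}$ be the matrix with entries $1$ at $(j,k)$ and $(k,j)$, entries $-p_{k-j}/p_0$ at $(j,j)$ and $(k,k)$, and zeros elsewhere. It contributes zero to the left side of every equation (6). Put $V^{jk}=E^{jk}+E^{-k,-j}$. Among the sums (5) with $l>0$, this matrix contributes $2$ for $l=k-j$ and zero otherwise.

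We construct $M=M^{(0)}+M^{(1)}+M^{(2)}+M^{(3)}$. Call a matrix *negligible* if its entries are at most $C^n\rho^{n/2}$ in modulus, with $C$ depending only on $a$. By (3), (4) and $n\ge4\alpha$, the quadratic form of a negligible matrix is $o(\rho)\|z\|^2$.

*The diagonal part.* Let $M^{(0)}$ be diagonal with entries $c\xi_j^2/p_0$. It satisfies (6) for $m=0$ and contributes zero for $m\ne0$. Its $(0,0)$ entry is $1+o(1)$, and the rest is negligible.

*The part that ensures definiteness.* Let

$$M^{(1)}=-\rho\sum_{i=2}^d\delta^{i-1}\frac{p_0}{p_{s_i-s_{i-1}}}\,V^{s_{i-1},s_i}.$$

The gaps $s_i-s_{i-1}$ are at most $g$, so the ratios are $O(1)$ by Lemma 1(a). The diagonal entry at $j$ is $\rho\varepsilon_j(1+O(\delta))$ for $|j|\ge2$, and it is $\rho\delta$ for $j=\pm1$. The only other nonzero entries join consecutive elements $j,k$ of $J$, and they are $O(\rho\sqrt{\delta\varepsilon_j\varepsilon_k})$. The quadratic form of $M^{(1)}$ is therefore

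$$\rho\|z'\|^2+O(\rho\sqrt\delta)\|z\|^2.$$

Put $C_l=\sum_{k-j=l}M^{(1)}_{jk}$. Then $C_1=O(\rho\delta)$, and $C_l=0$ for $l>g$. A gap larger than $1$ occurs only for $i>g$, so $C_l=O(\rho\delta^g)$ for $2\le l\le g$.

*The nonresonant frequencies.* For each nonresonant $l$ with $1\le l<2an$, let $k_l$ be the largest element of $J$ not exceeding $l$. Then $-g<k_l-l\le0$, so $k_l-l\in J$. Put

$$M^{(2)}=\sum_l\tfrac12(Q_l-C_l)\,V^{k_l-l,\,k_l},$$

where the sum is over these $l$. Now (5) holds for all nonresonant $l\ge1$.

Since $-p_1/p_0\to\kappa$, the term $l=1$ has quadratic form

$$O(\rho)z_0^2+\rho\big(2az_0\operatorname{Re}z_1+a\kappa|z_1|^2\big)+\rho\,(O(\delta)+o(1))\|z\|^2.$$

For $l\ge2$, both indices $k_l-l$ and $k_l$ have modulus at most $l$. By (4) and Lemma 1(b), the total contribution of these terms is at most

$$O\Big(\sum_{l\ge2}(2\rho)^l\delta^{1-l}+\sum_{l=2}^g\rho\,\delta^{g+1-l}\Big)\|z\|^2=\rho\,(o(1)+O(\delta))\|z\|^2.$$

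*The resonant frequencies.* Fix $m\in\{n,2n,\dots,2an\}$. We seek an array $X_{jk}$, supported on pairs in $J\times J$ with $|k-j-m|\le N$, such that

$$\sum_kX_{jk}=c\xi_j\xi_{j+m},\qquad\sum_jX_{jk}=c\xi_{k-m}\xi_k,\qquad\sum_{k-j-m=l}X_{jk}=p_lQ_{m+l}.\tag{14}$$

Start with $X_{j,j+m}=c\xi_j\xi_{j+m}$, which satisfies the first two conditions. Let $\Delta_l$, for $|l|\le N$, be the remaining deficit in the third. Lemma 1 gives

$$\sum_l\Delta_l=\sum_ll\,\Delta_l=0,\qquad\sum_l|\Delta_l|=O((2\rho)^{n-N}).$$

For nonzero integers $u,v$ with $|u|\le g$ and $m+v\in J$, consider the rectangle array with entries $+1$ at $(0,m)$ and $(-u,m+v)$, and $-1$ at $(0,m+v)$ and $(-u,m)$. Its row and column sums vanish. In the third sum of (14), it adds $1$ at each of the offsets $0$ and $u+v$, and subtracts $1$ at each of $u$ and $v$. Adding a multiple of it therefore preserves both vanishing moments of $\Delta$.

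Given $2\le|l|\le N$, let $m+v$ be the element of $J$ strictly between $m$ and $m+l$ that is closest to $m+l$. It exists because $m\pm1\in J$. With $u=l-v$, we have $1\le|u|\le g$ and $|u|,|v|<|l|$. These rectangles remove the deficits $\Delta_l$ in decreasing order of $|l|$.

What remains is supported on $\{-1,0,1\}$. By the moment conditions it is a multiple of $(1,-2,1)$, and the rectangle with $u=1$, $v=-1$ removes it. There are at most $2N$ steps, and each at most triples $\sum_l|\Delta_l|$. We obtain (14) with $X_{jk}=O(9^N(2\rho)^{n-N})$.

For $|k-j-m|\le N$, set

$$M^{(3)}_{jk}=M^{(3)}_{kj}=X_{jk}/p_{k-j-m}.$$

Do this for every $m$ in the list, and set all other entries to zero. The three conditions in (14) give, respectively, (6) for $m$, (6) for $-m$, and (5) for the resonant integers near $m$. For $|m|>2an$, both sides of the corresponding equations vanish. The equations (6) with $m=0$ are unaffected. Since $|p_l|\ge\rho^N$ for $|l|\le N$ and $n-2N\ge n/2$, the matrix $M^{(3)}$ is negligible.

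*Completion.* We now have (6) and (7), and (5) for every $l\neq0$. Summing (6) over $j$ with $m=0$, and using Lemma 1(c), gives

$$\sum_lp_l\sum_{k-j=l}M_{jk}=c\sum_j\xi_j^2=\sum_lp_lQ_l.$$

Since $p_0\ne0$, this yields (5) for $l=0$. Finally, replace $M_{jk}$ by $(M_{jk}+M_{-j,-k})/2$. This preserves (5) and (6), because $p$, $\xi$ and $Q$ are even, and it does not change $q$ on $E$. □

**Proof of Lemma 3.** Differentiation in $t$ extends to an additive map $\mathcal L$ on $\Omega$ by $\mathcal L(\varphi\,d\psi)=\varphi'\,d\psi+\varphi\,d(\psi')$; see [11]. A direct computation gives

$$\mathcal L\eta_i=d\Big(\sum_jc_{ij}\varphi_j'/\varphi_j+\psi_i'\Big)=0.$$

The space of $\mathcal M$-linear relations among the $\eta_i$ is therefore closed under differentiation. Take its basis in reduced echelon form. The derivative of a basis vector is a relation that vanishes in all pivot positions, so it is zero. Hence the basis vectors are constant.

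The vector $(\lambda_i)$ is the combination of these vectors whose coefficients are its own pivot entries. Evaluating at $t_0$ shows that $(\lambda_i(t_0))$ is also a relation:

$$\sum_j\beta_j\frac{d\varphi_j}{\varphi_j}+d\psi=0,\qquad \beta_j=\sum_i\lambda_i(t_0)c_{ij},\quad\psi=\sum_i\lambda_i(t_0)\psi_i.$$

Write $\beta_j=\sum_hn_{jh}\omega_h$, with integers $n_{jh}$ and numbers $\omega_h$ that are linearly independent over $\mathbb Q$. By the Ax–Rosenlicht lemma, $\psi$ and the functions $\chi_h=\prod_j\varphi_j^{n_{jh}}$ are constant. This proves (a). It also proves (b), because

$$\sum_j\beta_j\Phi[\log\varphi_j]=\sum_h\omega_h\Phi[\log\chi_h]=0.\qquad\square$$

## References

[1] K. Fukunaga, L. D. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. on Information Theory*, vol. 21, pp. 32–40, 1975.

[2] D. Comaniciu, P. Meer, "Mean shift: a robust approach toward feature space analysis," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 24, pp. 603–619, 2002.

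[3] J. Wang, B. Thiesson, Y. Xu, M. Cohen, "Image and video segmentation by anisotropic kernel mean shift," *Proc. European Conference on Computer Vision*, 2004.

[4] D. Peel, G. J. McLachlan, "Robust mixture modelling using the t distribution," *Statistics and Computing*, vol. 10, pp. 339–348, 2000.

[5] X. Li, Z. Hu, F. Wu, "A note on the convergence of the mean shift," *Pattern Recognition*, vol. 40, pp. 1756–1762, 2007.

[6] Y. Aliyari Ghassabeh, "On the convergence of the mean shift algorithm with the Gaussian kernel," manuscript; see also *Journal of Multivariate Analysis*, vol. 135, pp. 1–10, 2015.

[7] Wang, preprint on finiteness of the critical set of homoscedastic Gaussian mixtures, 2026, as reported in [8, 9].

[8] C. Améndola, J. I. Rodriguez, "A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite," arXiv:2608.28558, 2026.

[9] A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities," arXiv:2608.30334, 2026.

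[10] C. Améndola, A. Engström, C. Haase, "Maximum number of modes of Gaussian mixtures," arXiv:1702.05066, 2017.

[11] J. Ax, "On Schanuel's conjectures," *Annals of Mathematics*, vol. 93, pp. 252–268, 1971.

[12] G. Alexandrovich, H. Holzmann, S. Ray, "On the number of modes of finite mixtures of elliptical distributions," in *Algorithms from and for Nature and Life*, Springer, 2013.

[13] R. Yamasaki, T. Tanaka, "Convergence analysis of mean shift," arXiv:2305.08463, 2023.

[14] A. Enciso, D. Peralta-Salas, preprint on finiteness of the equilibria of electric fields. Cited from memory; no proof here depends on it.

[15] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific Journal of Mathematics*, vol. 65, pp. 485–492, 1976.

[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, pp. 1051–1094, 1996.
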